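# Cycling of the Hybrid DL–WYL Conjugate Gradient Method through Strong Minimizers: A Sharp Degree Threshold under Sufficient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the whole sequence generated by the hybrid DL–WYL conjugate gradient method converges. We consider runs in a bounded level set that have strong Wolfe–Powell steps with $0<\delta<\sigma<1/4$, satisfy the sufficient descent condition with a fixed constant $c\in(0,1)$, and have Hessian at least $\mu I$ at every stationary cluster point. If the DL parameter $t$ is zero, every such run on a $C^2$ function converges. For every $t>0$, there is such a run on a coercive polynomial in three variables that approaches a cycle through two strong local minimizers and several nonstationary points. If $K=\delta\mu/(\sigma t)\ge1$, the least degree that permits nonconvergence in three or more variables lies between $4\log_2(cK/3)$ and $4\log_2K+30$. A second example, with $\mu$ chosen according to the other parameters, has degree 16 and steps of length one.

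## 1. Introduction

Conjugate gradient methods minimize a smooth function $f:\mathbb R^n\to\mathbb R$ by the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1}$$
where $g=\nabla f$ and $g_k=g(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Powell [2] showed that the Polak–Ribière (PR) method can cycle with gradients bounded away from zero. Gilbert and Nocedal [3] proved that, given Wolfe steps, sufficient descent and a bounded level set, truncating $\beta_k$ at zero restores
$$\liminf_{k\to\infty}\|g_k\|=0.\tag{2}$$
Their technique was carried over to the Dai–Liao (DL) method [4], the Wei–Yao–Liu (WYL) method [5, 6], and the hybrid of these two proposed by Yao and Qin [1].

Relation (2) says neither that the iterates converge nor that all their cluster points are stationary. Grippo and Lucidi [7] obtained $g_k\to0$ for the PR method by designing a special line search. Absil, Mahony and Andrews [8] proved that bounded iterates with Wolfe steps converge on analytic functions, but under an angle condition that (1) does not enforce. On the negative side, there are counterexamples by Dai [9], Mascarenhas [10], Diao [11] and Liu et al. [12]. Like Powell's, they concern methods for which (2) itself fails.

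In this paper we determine how far (2) can be strengthened for the hybrid method, on runs with sufficient descent whose stationary cluster points are strong local minimizers. For polynomials of degree $D\ge22$ in at least three variables, the range of the DL parameter that guarantees convergence of all such runs has size of exact order $2^{-D/4}$. To our knowledge, no threshold of this kind was known for a conjugate gradient method. Section 2 fixes the setting, Section 3 proves the convergence result, and Section 4 constructs the matching examples.

## 2. Motivations and the Threshold Parameter

Throughout, $0<\delta<\sigma<1/4$, $0<c<1$ and $t\ge0$. The formula of [1] is
$$\beta_k=\frac{g_k^T\big(g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}\big)}{\|g_{k-1}\|^2}-t\,\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}.\tag{3}$$
For $t=0$ it is the WYL formula.

**Algorithm 1** (WYLDL method [1]). While $g_k\neq0$, apply (1) and (3), with $\alpha_k>0$ satisfying the strong Wolfe–Powell conditions
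$$f(x_{k+1})-f(x_k)\le\delta g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{4}$$

We call an infinite run *admissible* if it satisfies the sufficient descent condition
$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k.\tag{5}$$
Put $r_k=-g_k^Td_k/\|g_k\|^2$. For $t=0$ one has $|r_k-1|\le2\sigma r_{k-1}$, which gives (5) with $c=(1-4\sigma)/(1-2\sigma)$; see [6]. Lemma 3 of [1] asserts the same conclusion for $t>0$. Its proof iterates $r_k\ge1-2\sigma r_{k-1}$, and this requires an upper bound on $r_{k-1}$ that is not supplied there. We do not use that lemma. As in [3], we take (5) as a hypothesis in the convergence analysis, and we verify it directly in the examples.

Let $\theta_k$ be the angle between $g_{k-1}$ and $g_k$, and set
$$w_k=1-\cos\theta_k\in[0,2],\qquad \lambda_k=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}.$$
By (4), $|\lambda_k|\le\sigma/(1-\sigma)\le4\sigma/3$. The direction is
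$$d_k=-g_k+w_k\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1}-t\lambda_ks_{k-1}.\tag{6}$$

In the experiments of [1], WYL and WYLDL behave almost alike, which the authors attribute to the smallness of the DL term. The two parts of (3) can nevertheless reinforce each other. Near a minimizer, the last term of (6) can reverse the direction. The reversed direction is weak when $t$ is small, but $d_k/\|g_k\|^2$ then nearly doubles each time the gradient flips, since $w_k\approx2$. About $\log_2K$ doublings restore a long step, where
$$K=\frac{\delta\mu}{\sigma t}\qquad(t>0)\tag{7}$$
and $\mu$ is the curvature at the minimizer. A cycle needs these doublings at both of its ends, and each doubling uses a double root of a polynomial. This suggests the degree $4\log_2K$, which we now prove correct.

## 3. Convergence Analysis

We make the following assumption on the function and the run.

**Assumption 2.** (i) $f\in C^2(\mathbb R^n)$, and the level set $\Gamma=\{x:f(x)\le f(x_1)\}$ is bounded.

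(ii) There is $\mu>0$ such that $\nabla^2f(\bar x)\succeq\mu I$ at every stationary cluster point $\bar x$ of $\{x_k\}$.

In this section the run is admissible and Assumption 2 holds. Let $L$ be a Lipschitz constant of $g$ on a ball containing $\Gamma$. The values $f(x_k)$ decrease strictly to a limit $f^*$, and all cluster points lie in $\{f=f^*\}$. Hence every stationary cluster point is isolated among the cluster points. Define
$$e_k=f(x_k)-f^*,\qquad \rho_k=\frac{e_k}{e_{k-1}},\qquad \gamma_k=-\frac{g_k^Td_k}{\|d_k\|},\qquad v_k=\frac{e_kd_k}{\|g_k\|^2},\qquad \kappa=\frac{2t\sigma}{3\mu}.$$

**Lemma 3.** *We have $\limsup e_k/\|g_k\|^2\le1/(2\mu)$ and $\gamma_k\to0$. Moreover,*
$$\delta\gamma_k\|s_k\|\le e_k,\qquad \|s_k\|\le\frac{\|v_k\|}{c\delta},\tag{8}$$
$$\gamma_k\le\frac{e_k}{\|v_k\|}+\sigma(1+c^{-1})\gamma_{k-1},\tag{9}$$
$$v_k=w_k\rho_kv_{k-1}+b_ks_{k-1}+o(1),\tag{10}$$
*where $b_k=-t\lambda_ke_k/\|g_k\|^2$ satisfies $\limsup|b_k|\le\kappa$.*

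*Proof.* Consider a subsequence converging to $\bar x$. If $g(\bar x)\ne0$, then $e_k/\|g_k\|^2\to0$ along it. Otherwise, with $H=\nabla^2f(\bar x)$ and $z=x_k-\bar x$,
$$e_k=\tfrac12z^THz+o(\|z\|^2),\qquad \|g_k\|^2=z^TH^2z+o(\|z\|^2).$$
This proves the first claim.

The first inequality of (8) follows from (4). The second follows from the first, because (5) gives $\gamma_k\ge ce_k/\|v_k\|$. By (4) again,
$$(1-\sigma)\gamma_k\|s_k\|\le y_k^Ts_k\le(1+\sigma)\gamma_k\|s_k\|.\tag{11}$$
Thus $L\|s_k\|\ge(1-\sigma)\gamma_k$, and (8) gives $\gamma_k^2=O(e_k)\to0$.

Next,
$$\gamma_k\|d_k\|=\|g_k\|^2-\beta_kg_k^Td_{k-1}\le\|g_k\|^2+\sigma\gamma_{k-1}\|d_k+g_k\|.$$
Since $\|g_k\|\le\|d_k\|/c$, we obtain (9). Finally, multiply (6) by $e_k/\|g_k\|^2$ and use $e_k/\|g_k\|=O(\sqrt{e_k})$ to get (10). ∎

**Lemma 4.** *If $v_k\to0$, then $\{x_k\}$ converges to a strong local minimizer.*

*Proof.* By (8), $s_k\to0$. If $\|g_k\|$ were bounded away from zero, we would have $w_k\to0$. Then (6) would make $\|d_k\|$ bounded, and (5) would contradict $\gamma_k\to0$. So there is a stationary cluster point, and it is isolated. The cluster set of a bounded sequence with $s_k\to0$ is connected, so it consists of this point alone. ∎

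Suppose now that $\ell=\limsup\|v_k\|>0$. We extract a limiting orbit and show that it lies on a line. This is a variant of the observation in [3] that long search directions turn slowly.

If $\ell<\infty$, choose $k_i\to\infty$ with $\|v_{k_i}\|\to\ell$, and put $\Lambda_i=1$. If $\ell=\infty$, choose $k_i\to\infty$ with $\|v_{k_i}\|=\max_{k\le k_i}\|v_k\|$, and put $\Lambda_i=\|v_{k_i}\|$. By a diagonal argument we may assume that, for every integer $j\le0$ and $k=k_i+j$,
$$(x_k,\ w_k,\ \rho_k,\ v_k/\Lambda_i,\ b_k/\Lambda_i)\to(\bar x_j,\ \bar w_j,\ \bar\rho_j,\ \bar v_j,\ \bar b_j)\qquad(i\to\infty).$$
The vectors $\bar v_j$ are uniformly bounded, and $\bar v_0\ne0$. With $\bar s_j=\bar x_{j+1}-\bar x_j$, relation (10) becomes
$$\bar v_j=\bar w_j\bar\rho_j\bar v_{j-1}+\bar b_j\bar s_{j-1},\qquad 0\le\bar\rho_j\le1,\quad|\bar b_j|\le\kappa.\tag{12}$$

If $\ell=\infty$, all $\bar b_j$ vanish. If $\ell<\infty$, then $\|\bar s_j\|\le\|\bar v_j\|/(c\delta)$. In both cases $\bar v_{j-1}=0$ would imply $\bar v_j=0$, so no $\bar v_j$ vanishes. Therefore $\bar s_j$ is a nonnegative multiple of $\bar v_j$, and by (12) all $\bar v_j$ are parallel to one unit vector $u$. The points $\bar x_j$ thus lie on a line $\mathcal L$ with direction $u$. Since $\gamma_k\to0$,
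$$f(\bar x_j)=f^*,\qquad g(\bar x_j)^Tu=0.\tag{13}$$
For $j\le-1$, call step $j$ *short* if $\bar s_j=0$, and *long* otherwise.

**Lemma 5.** (i) *If the steps $j,\dots,j+p-1$ are short, where $p\ge1$, then $\bar x_j$ is stationary and*
$$\|\bar v_{j+p}\|\le\min\Big\{2,\Big(\frac{\pi^2}{2p^2}\Big)^p\Big\}\|\bar v_j\|.$$
*In particular, infinitely many steps are long.*

(ii) *If $\ell<\infty$, step $j-1$ is long and step $j$ is short, then $\bar\rho_j=0$.*

*Proof.* (i) For $j<l\le j+p$ we have $\bar v_l=\bar w_l\bar\rho_l\bar v_{l-1}$, so $\bar w_l>0$ and $\bar\rho_l>0$. If $g(\bar x_j)\ne0$, continuity would give $\bar w_{j+1}=0$. Hence $\bar x_j$ is stationary. Let $H$ be the Hessian there.

Near $\bar x_j$, the quantity $f(x)-f^*$ is comparable with $\|x-\bar x_j\|^2$. Since the $\bar\rho_l$ are positive, along a further subsequence the limits
$$z_l=\lim_{i\to\infty}\frac{x_{k_i+l}-\bar x_j}{\sqrt{e_{k_i+j}}}\qquad(j\le l\le j+p)$$
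exist and are nonzero. The gradients, scaled in the same way, tend to $Hz_l$.

All differences $z_l-z_{l-1}$ are nonnegative multiples of $\bar v_j$. So the nonzero vectors $Hz_l$ lie in order along a line, and the angles $\bar\theta_l$ between consecutive ones have sum at most $\pi$. Also $\bar w_l=1-\cos\bar\theta_l$. At most one angle exceeds $\pi/2$, so $\prod\bar w_l\le2$. The other bound follows from $\bar w_l\le\bar\theta_l^2/2$ and the arithmetic–geometric mean inequality.

If all steps before some index $l$ were short, letting $p\to\infty$ would give $\bar v_l=0$, which is impossible.

(ii) Suppose $\bar\rho_j>0$, and let $k=k_i+j$. Since step $j-1$ is long, (8) gives $\gamma_{k-1}=O(e_{k-1})=O(e_k)$. Since $\bar v_j\ne0$, (9) then gives $\gamma_k=O(e_k)$.

By (i), both $x_k$ and $x_{k+1}$ tend to a strong minimizer, so eventually $y_k^Ts_k\ge\frac\mu2\|s_k\|^2$. By (11) and Lemma 3,
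$$\|s_k\|=O(\gamma_k)=O(\|g_k\|^2).$$
Hence $\|y_k\|=o(\|g_k\|)$ and $\bar w_{j+1}=0$. Then (12) gives $\bar v_{j+1}=0$, a contradiction. ∎

These lemmas give the convergence theorem.

**Theorem 6.** *Consider an admissible run satisfying Assumption 2.*

(i) *If $t\lambda_k\to0$, then $\{x_k\}$ converges to a strong local minimizer. This covers $t=0$, and also runs with $g_k^Td_{k-1}=0$ for all $k$.*

(ii) *If $t>0$ and $\{x_k\}$ does not converge, then it has at least $2\log_2(cK/3)$ collinear cluster points. If $f$ is also a polynomial, then $\deg f\ge4\log_2(cK/3)$.*

*Proof.* By Lemma 4 we may suppose $\ell>0$. We first show that some $\bar b_j$ is nonzero.

Otherwise all $\bar v_j$ point the same way. Then $\bar x_j$ is monotone along $\mathcal L$, and it converges to a cluster point $\bar x$ as $j\to-\infty$. If $g(\bar x)\neq0$, then $\bar w_j\to0$, and (12) with the boundedness of the $\bar v_j$ gives $\bar v_0=0$. If $g(\bar x)=0$, then $\bar x$ is an isolated cluster point, so only finitely many steps are long, contrary to Lemma 5(i).

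Thus some $\bar b_j\ne0$. This proves (i), and it shows that $\ell<\infty$ in (ii).

For (ii), we show that the set $\{\bar x_j\}$ has at least $2\log_2(cK/3)$ elements. We may assume it is finite. Identify $\mathcal L$ isometrically with $\mathbb R$, and let $p_1<\dots<p_N$ be the points that occur infinitely often. Discard finitely many indices so that only these points occur. By Lemma 5(i), $N\ge2$. Put $B=p_N-p_1$.

Let step $j$ be long. There are three cases.

* Step $j-1$ is short. It belongs to a finite block of short steps preceded by a long step. By Lemma 5(ii) and (12), $\|\bar v\|\le\kappa B$ at the start of the block. By Lemma 5(i), $\|\bar v_j\|\le2\kappa B$.
* Step $j-1$ is long and has the opposite direction. Then $\|\bar v_j\|\le\|\bar v_j-\bar w_j\bar\rho_j\bar v_{j-1}\|\le\kappa B$.
* Step $j-1$ is long and has the same direction. Then $\|\bar v_j\|+\kappa B\le2(\|\bar v_{j-1}\|+\kappa B)$.

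By induction on $l$, every long step to the right from $p_l$ satisfies
$$\|\bar v_j\|+\kappa B\le3\cdot2^{l-1}\kappa B.$$
The symmetric bound holds for steps to the left. Since $p_1$ and $p_N$ both occur infinitely often, each interval $[p_l,p_{l+1}]$ is crossed in both directions. So (8) gives
$$p_{l+1}-p_l\le\frac{3\kappa B}{c\delta}\,2^{\min(l,N-l)-1}.$$
Summing over $l$ and using $\sum_{l=1}^{N-1}2^{\min(l,N-l)-1}\le\frac32\,2^{N/2}$, we get
$$1\le\frac{9\kappa}{2c\delta}\,2^{N/2}=\frac{3}{cK}\,2^{N/2}.$$
This is the required bound.

If $f$ is a polynomial, the restriction of $f-f^*$ to $\mathcal L$ is not identically zero, because $\Gamma$ is bounded. By (13), each $\bar x_j$ is a multiple root of this restriction. The degree bound follows. ∎

## 4. Cycling Examples

We now show that both bounds in Theorem 6(ii) are attained up to additive constants. As in [2, 9, 10], we design an orbit that approaches a cycle geometrically and fit a function to it. Our orbit is only asymptotically self-similar, so we need the following form of the standard Lyapunov–Perron argument.

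**Lemma 7.** *Let $0<\rho<1$, and let $\mathcal B$ be a compact set of parameters $\phi$. Let $\Phi(z,\varepsilon,\phi)$ be smooth near $\{(z^*,0)\}\times\mathcal B$. Suppose that $\Phi(\cdot,0,\phi)$ does not depend on $\phi$ and fixes $z^*$. Then there are $C>0$ and $\vartheta<1$ such that, for every small $\varepsilon_0>0$, some sequence satisfies*
$$z_{i+1}=\Phi(z_i,\rho^i\varepsilon_0,\phi),\qquad\|z_i-z^*\|\le C\varepsilon_0\vartheta^i\qquad(i\ge0),$$
*and depends continuously on $\phi\in\mathcal B$.*

*Proof.* Take $z^*=0$, and write $\Phi=Mz+E(z,\varepsilon,\phi)$ with $M=\partial_z\Phi(0,0,\phi)$. Choose $\vartheta\in(\rho,1)$ different from the moduli of the eigenvalues of $M$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for moduli below and above $\vartheta$. On sequences with norm $\sup_{i\ge0}\vartheta^{-i}\|a_i\|$, the operator
$$(Ga)_i=\sum_{0\le j<i}M^{i-1-j}\Pi_-a_j-\sum_{j\ge i}M^{i-1-j}\Pi_+a_j$$
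is bounded, where negative powers are taken on the range of $\Pi_+$. It satisfies $(Ga)_{i+1}=M(Ga)_i+a_i$.

Uniformly in $\phi$, we have $\|E(0,\varepsilon,\phi)\|\le C_1|\varepsilon|$ and $\|\partial_zE\|=O(\|z\|+|\varepsilon|)$. For small $\varepsilon_0$, the map $(z_i)\mapsto G\big((E(z_i,\rho^i\varepsilon_0,\phi))_i\big)$ is therefore a uniform contraction of the ball of radius $2C_1\|G\|\varepsilon_0$. Its fixed point is the required sequence. ∎

**Theorem 8.** *Let $t,\mu>0$, and let $m\ge3$ be an integer with $2^m\ge16K$. There are a coercive polynomial $f$ on $\mathbb R^3$ of degree $4m+10$ and an admissible run on $f$ with exactly $2m+2$ cluster points. Two of them are local minimizers with Hessian $\mu I$. At the other $2m$, the gradient has norm one.*

*Proof.* **Step 1: the form of $f$.** Write $x=(\xi,\eta,\zeta)$. We shall choose nodes $-1=p_0<p_1<\dots<p_{m+1}=1$. Put
$$l_j=p_{j+1}-p_j,\qquad \mathcal P=\{\pm p_j\},\qquad \omega(\xi)=\prod_{p\in\mathcal P}(\xi-p).$$
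Let $h$ and $\psi$ be even polynomials with
$$h(\pm1)=\mu/2,\qquad\psi(\pm1)=0,\qquad\psi(p_j)=(-1)^{j-1}\ \ (1\le j\le m),\qquad\psi'|_{\mathcal P}=0.$$
Define
$$f_0=h(\xi)\eta^2+\psi(\xi)\zeta+\tfrac\nu2\zeta^2+\eta^4,\qquad f=f_0+\omega(\xi)^2P(x).\tag{14}$$
In this proof $\nu=\mu$. On the planes $\xi\in\mathcal P$, the values and gradients of $f$ are those of $f_0$, which is even in $\xi$. All iterates except $x_1$ will lie on these planes, so the polynomial $P$ can be chosen last.

**Step 2: one sweep.** A *sweep at scale* $\varepsilon>0$ consists of points and directions
$$x^{(j)}=(p_j,\varepsilon Y_j,\varepsilon^2Z_j),\qquad d^{(j)}=\varepsilon^{-2}\|g^{(j)}\|^2q_jn_j,\qquad n_j=(1,\varepsilon U_j,\varepsilon^2W_j),$$
for $0\le j\le m+1$. Here $x^{(j+1)}=x^{(j)}+l_jn_j$, the directions obey (6), and
$$g^{(j)}=\big(\varepsilon^2h'(p_j)Y_j^2,\ \ 2\varepsilon h(p_j)Y_j+4\varepsilon^3Y_j^3,\ \ \psi(p_j)+\varepsilon^2\nu Z_j\big).\tag{15}$$
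The scaled values and slopes
$$F_j=\varepsilon^{-2}f(x^{(j)}),\qquad S_j^+=\varepsilon^{-2}n_j^Tg^{(j)},\qquad S_j^-=\varepsilon^{-2}n_{j-1}^Tg^{(j)}$$
are polynomials in $\varepsilon$ and the scaled variables. At $\varepsilon=0$,
$$F_j=h(p_j)Y_j^2+\psi(p_j)Z_j,\qquad S_j^+=h'(p_j)Y_j^2+2h(p_j)Y_jU_j+\psi(p_j)W_j,\tag{16}$$
and $S_j^-$ is given by the formula for $S_j^+$ with $U_{j-1},W_{j-1}$ in place of $U_j,W_j$. The update (6) reads
$$d^{(j)}=-g^{(j)}+\big(\varepsilon^{-2}\|g^{(j)}\|^2w^{(j)}q_{j-1}-t\lambda^{(j)}l_{j-1}\big)n_{j-1},\qquad\lambda^{(j)}=\frac{S_j^-}{S_j^--S_{j-1}^+}.\tag{17}$$

At the two end nodes, $g^{(j)}/\varepsilon$ is a polynomial equal to $(0,\mu Y_j,0)$ at $\varepsilon=0$. At the other nodes, $g^{(j)}=(0,0,(-1)^{j-1})$ at $\varepsilon=0$. So, if $Y_0Y_{m+1}\ne0$, every $w^{(j)}$ extends smoothly to $\varepsilon=0$, where
$$w^{(1)}=w^{(m+1)}=1,\qquad w^{(2)}=\dots=w^{(m)}=2.$$

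For $1\le j\le m$, write $g=g^{(j)}=(g_\xi,g_\eta,g_\zeta)$. Let $A$ be $\varepsilon^2$ times the coefficient of $n_{j-1}$ in (17), and let $A'=A-\varepsilon^2g_\xi$. Then
$$q_j=\frac{A'}{\|g\|^2},\qquad U_j=\frac{AU_{j-1}-\varepsilon g_\eta}{A'},\qquad W_j=\frac{AW_{j-1}-g_\zeta}{A'}.$$
At $\varepsilon=0$ this gives
$$q_j=2^{j-1}q_0,\qquad U_j=U_0,\qquad W_j=W_{j-1}-\psi(p_j)/q_j.\tag{18}$$

For $j=m+1$, let $A$ be the coefficient of $n_m$ itself, and let $A'=A-g_\xi$. Then
$$q_{m+1}=\frac{A'}{\|g/\varepsilon\|^2},\qquad U_{m+1}=\frac{AU_m-g_\eta/\varepsilon}{A'},\qquad W_{m+1}=\frac{AW_m-g_\zeta/\varepsilon^2}{A'}.$$
At $\varepsilon=0$ we have $A=A'=\mu^2Y_{m+1}^2q_m-t\lambda^{(m+1)}l_m$, and
$$q_{m+1}=\frac{A}{\mu^2Y_{m+1}^2},\qquad U_{m+1}=U_0-\frac{\mu Y_{m+1}}A,\qquad W_{m+1}=W_m-\frac{\nu Z_{m+1}}A.\tag{19}$$

Fix $\rho\in(0,1)$. After the reflection $\xi\mapsto-\xi$, the last point and direction begin a sweep at scale $\rho\varepsilon$. Its initial state is a function of $z=(Y_0,Z_0,U_0,W_0,q_0)$, namely
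$$\Phi(z,\varepsilon)=\Big(\frac{Y_{m+1}}\rho,\ \frac{Z_{m+1}}{\rho^2},\ -\frac{U_{m+1}}\rho,\ -\frac{W_{m+1}}{\rho^2},\ -\rho^2q_{m+1}\Big).$$
The formulas above show that $\Phi$ is smooth near $(z,0)$, provided that $Y_0$, $Y_{m+1}$, $q_0$, the last coefficient $A$ and all differences $S_j^--S_{j-1}^+$ are nonzero there.

**Step 3: a fixed point at $\varepsilon=0$.** Set
$$\Delta=\frac{2\mu\rho}{1-\rho^2},\qquad Y_0=1,\qquad U_0=-\frac{1-\rho}2,\qquad q_0=\frac\Delta{\mu^2}.\tag{20}$$
Then $Y_j\ge\rho$ for all $j$, and $Y_{m+1}=\rho$. Choose $Z_0$ and $W_0$ so that
$$Z_{m+1}=\rho^2Z_0,\qquad W_m+\nu\rho^2Z_0/\Delta=-\rho^2W_0.\tag{21}$$
By (18), the quantities $Z_{m+1}-Z_0-2W_0$ and $W_m-W_0$ do not depend on $Z_0$, $W_0$ or $h$. So (21) is a linear system. For $\nu=\mu$ its determinant is $(1-\rho^2)(1-\rho+\rho^2)\ne0$.

Define $\tau$ by
$$\frac\tau{1+\tau}=\frac{\Delta(1+2^{m-1}\rho^2)}{t\,l_m}.\tag{22}$$
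In Step 4 we arrange that $0<\tau<\sigma$ and
$$S_j^-=0\ \ (1\le j\le m),\qquad S_{m+1}^-=\tau/q_m,\qquad F_{j+1}-F_j<\delta l_jS_j^+\ \ (0\le j\le m).\tag{23}$$
Assume this for now. By (16) and (18), $S_j^+=-1/q_j$ for $1\le j\le m$. At the ends,
$$S_{m+1}^-=h'(1)\rho^2+\mu\rho U_0,\qquad S_0^+=-h'(1)+\mu U_0.$$
Eliminating $h'(1)$ gives
$$S_0^+=-\frac r{q_0},\qquad r=1+\frac{\tau}{2^{m-1}\rho^2}>1.\tag{24}$$
Furthermore $\lambda^{(m+1)}=\tau/(1+\tau)$, so (22) gives $A=-\Delta$ at the last node. By (19)–(21),
$$U_{m+1}=-\rho U_0,\qquad W_{m+1}=-\rho^2W_0,\qquad q_{m+1}=-q_0/\rho^2.$$
Thus our state $z^*$ is a fixed point of $\Phi(\cdot,0)$, and $\Phi$ is smooth near $(z^*,0)$.

For $0\le j\le m$, the following strict inequalities hold at $(z^*,0)$, and hence nearby:
$$q_j>0,\qquad F_{j+1}-F_j<\delta l_jS_j^+,\qquad|S_{j+1}^-|<\sigma|S_j^+|,\qquad-q_jS_j^+>c.$$
They give a positive step length, the two conditions (4), and condition (5), respectively.

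Apply Lemma 7 with small $\varepsilon_0$, and join the sweeps at the scales $\rho^i\varepsilon_0$, reflecting those with odd $i$. This yields $(x_k,d_k)_{k\ge2}$ satisfying (4) and (5) for $k\ge2$, and (6) for $k\ge3$. The cluster points are $(p,0,0)$ for $p\in\mathcal P$. By (15), the gradient there is zero for $p=\pm1$ and has norm one otherwise.

**Step 4: the parameters.** Take $\rho=\delta2^{3-m}$. The hypotheses on $m$ give
$$\rho<\tfrac14,\qquad 2^{m-1}\rho^2=4\delta\rho<\tfrac14,\qquad\rho\le\frac{\sigma t}{2\mu}.$$
If $l_m\ge5/3$, the right side of (22) is less than $8\mu\rho/(5t)\le4\sigma/5<\sigma/(1+\sigma)$. Hence $0<\tau<\sigma$, and $r$ is bounded independently of the nodes. As $p_m\downarrow-1$,
$$\delta\Big(rl_0+\sum_{j=1}^m2^{1-j}l_j\Big)\to\delta2^{2-m}=\frac\rho2.$$
Fix nodes with $p_m\le-2/3$ for which this expression is less than $\rho$.

The available decrease is $F_0-F_{m+1}=\mu(1-\rho^2)/2=\rho/q_0$. We can therefore choose numbers $F_1,\dots,F_m$ satisfying the inequalities in (23), with the values of $S_j^+$ found in Step 3. Since $Y_j\ne0$, formula (16) and the equations in (23) then determine $h(p_j)$ and $h'(p_j)$ for $1\le j\le m$, and also $h'(1)$.

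The $N=2m+2$ points $\pm p_0,\dots,\pm p_m$ are distinct. Hermite interpolation of the evenly extended data gives even polynomials $h$ and $\psi$ of degree less than $2N$.

**Step 5: the first iteration.** For small $\varepsilon_0$, we have $r_2=-g_2^Td_2/\|g_2\|^2>1$ by (24), and $b=d_2+g_2$ is close to $(\Delta,0,0)$. For $T\ge(r_2-1)/\sigma$ and $a>0$, put
$$d_1=-g_1=\frac{T\|g_2\|^2}{\|b\|^2}\,b,\qquad x_1=x_2-ab.\tag{25}$$
Then $g_1^Tb=-T\|g_2\|^2$ and $g_2^Tb=-(r_2-1)\|g_2\|^2$, so the second condition of (4) holds. The number $w_2$ does not depend on $T$ or $a$. The update (6) produces the prescribed $d_2$ exactly when
$$\frac{w_2}T+\frac{ta(r_2-1)}{T-r_2+1}=1.\tag{26}$$
Take $T>2$ as well, and solve (26) for $a>0$.

The first coordinate of $x_1$ is less than $-1$, so $\omega$ does not vanish there. Let
$$P(x)=P_0(x)+\|x-(1,0,0)\|^2\,\|x+(1,0,0)\|^2\,\|x-x_1\|^2,$$
where $P_0$ is a cubic in $\xi$ plus a linear form in $(\eta,\zeta)$. Its six coefficients can be chosen so that

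* $\nabla f(x_1)=g_1$;
* $f(x_1)$ is large enough for the first condition of (4);
* $2\omega'(\pm1)^2P(\pm1,0,0)=\mu$.

The run is now admissible, $\nabla^2f(\pm1,0,0)=\mu I$, and $\deg f=2N+6=4m+10$.

It remains to check coercivity. For $|\xi|\ge2$ we have $\omega^2\ge1$ and $|h|,|\psi|\le C\omega^2$, so $f\ge\omega^2(P-C\eta^2-C|\zeta|)$. For $|\xi|\le2$ we have $f\ge\eta^4+\frac\mu2\zeta^2-C(\eta^2+|\zeta|+1)$, since $P$ is bounded below. Both bounds tend to infinity with $\|x\|$ in their regions. ∎

The step lengths in Theorem 8 were chosen by us. A line search can also be forced into a cycle. A common choice of first trial step, usually attributed to Shanno and Phua [13], is $\alpha_1=1/\|g_1\|$ and $\alpha_k=\alpha_{k-1}\|d_{k-1}\|/\|d_k\|$. In the next example this trial satisfies (4) at every iteration.

**Theorem 9.** *For every $t>0$, there are a coercive polynomial of degree 16 on $\mathbb R^3$ and a starting point for which the steps $\alpha_k=1/\|d_k\|$ give an admissible run. Its cluster points are two strong local minimizers and their midpoint, where the gradient has norm one.*

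*Proof.* We reuse Steps 2 and 3 with $m=1$, $p_1=0$, $\rho=\frac12$, $\omega=\xi^3-\xi$ and $\psi=(1-\xi^2)^2$. Choose $\tau\in(0,\sigma)$ with $\delta(1+4\tau)<\frac14$, and set
$$\mu=\frac{3t\tau}{5(1+\tau)},\qquad\nu=\frac{47\mu}{20},\qquad h(0)=11\mu,\qquad Z_0=-10\mu,\qquad W_0=\frac{33\mu}8.$$
Take $h$ even and of degree at most four, with $h(1)=\mu/2$ and with $h'(1)$ determined by $S_2^-=\tau/q_1$. Then
$$\frac1{q_0}=\frac{3\mu}4,\quad W_1=\frac{27\mu}8,\quad Z_1=-\frac{47\mu}8,\quad Z_2=-\frac{5\mu}2,\quad (F_0,F_1,F_2)=\Big(\frac\mu2,\frac{5\mu}{16},\frac\mu8\Big),$$
and $r=1+4\tau$. Substitution verifies (21)–(23). For $\phi\in\mathbb R^4$, let
$$f_\phi=f_0+\tfrac\mu8\xi^2\omega^2+\omega^4\big(\|x\|^4+\phi_0+\phi_1\xi^2+\phi_2\eta+\phi_3\zeta\big).$$
This polynomial has degree 16, is even in $\xi$, and is coercive by the same argument as before. Its Hessian at $(\pm1,0,0)$ is $\operatorname{diag}(\mu,\mu,\nu)$.

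To obtain unit steps, replace $l_j=1$ by $1/\|n_j\|$, and let the first coordinate of $x^{(j)}$ be $p_j+\varepsilon^2X_j$. The update
$$X_{j+1}=X_j+\varepsilon^{-2}(\|n_j\|^{-1}-1)$$
is smooth and equals $X_j-U_j^2/2$ at $\varepsilon=0$. The map $\Phi$ gains the component $-X_2/\rho^2$. Since $U_0=-\frac14$, the value $X_0=\frac1{20}$ is fixed.

In (15), the first component gains $\mu\varepsilon^2X_j$ at the two end nodes. All other changes in the three components are polynomials divisible by $\varepsilon^4$, $\varepsilon^3$ and $\varepsilon^4$, respectively. The function values change by $O(\varepsilon^4)$. So the only effect at $\varepsilon=0$ is to add $\mu X_0$ to $S_0^+$, and to add $\mu X_2=-\mu\rho^2X_0$ to $S_2^-$. We increase $h'(1)$ by $\mu X_0$, which cancels both additions. Lemma 7 now gives a tail $(x_k,d_k)_{k\ge2}$ with unit steps that satisfies (4)–(6) and depends continuously on $\phi$ in any prescribed compact set.

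For the first step use (25) with $a=1/\|b\|$. On $T\ge(r_2-1)/\sigma$, the left side of (26) decreases strictly to zero. At the left endpoint it exceeds $t\sigma/\|b\|$, which is greater than one because $\|b\|\to\Delta<t\sigma$ as $\varepsilon_0\to0$. So (26) has a unique root $T$, continuous in $\phi$ and bounded as $\varepsilon_0\to0$. Consequently $x_1(\phi)\to(-2,0,0)$ and $g_1(\phi)\to0$, uniformly in $\phi$.

For $x$ near $(-2,0,0)$, the map $\phi\mapsto(f_\phi(x),\nabla f_\phi(x))$ is an affine bijection of $\mathbb R^4$ that depends continuously on $x$. Let $\phi^*$ give value 1 and gradient 0 at $(-2,0,0)$, and let $\mathcal B$ be the closed unit ball about $\phi^*$. For $\phi\in\mathcal B$, let $\Theta(\phi)$ be the parameter that gives value 1 and gradient $g_1(\phi)$ at $x_1(\phi)$.

For small $\varepsilon_0$, the map $\Theta$ sends $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point, and for this parameter $\nabla f_\phi(x_1)=g_1$. The first condition of (4) holds at $k=1$, since $f_\phi(x_2)-f_\phi(x_1)\to-1$ while $g_1^Ts_1\to0$. ∎

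Combining Theorems 6 and 8 gives the threshold.

**Theorem 10.** *Let $n\ge3$ and $t,\mu>0$. Consider admissible runs on $\mathbb R^n$ that satisfy Assumption 2 with this $\mu$.*

(i) *Suppose $K\ge1$. Let $D^*$ be the least degree of a polynomial on which such a run fails to converge. Let $N^*$ be the least number of cluster points of such a nonconvergent run on a $C^2$ function. Then*
$$4\log_2\frac{cK}3\le D^*\le4\log_2K+30,\qquad 2\log_2\frac{cK}3\le N^*\le2\log_2K+12.$$

(ii) *Let $D\ge22$. If*
$$t<\frac c3\cdot\frac{\delta\mu}\sigma\,2^{-D/4},$$
*then every such run on a polynomial of degree at most $D$ converges to a strong local minimizer. If*
$$t\ge256\,\frac{\delta\mu}\sigma\,2^{-D/4},$$
*then some such run on a coercive polynomial of degree at most $D$ has $\limsup\|g_k\|=1$.*

*Proof.* The examples extend to $n>3$ by adding $\mu/2$ times the sum of the squares of the extra variables, which start at zero.

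For (i), use Theorem 6(ii) and Theorem 8 with $m=\lceil\log_2K\rceil+4$.

In (ii), the first condition on $t$ says $D<4\log_2(cK/3)$. The proof of Theorem 6 then excludes $\ell>0$, and Lemma 4 applies. Under the second condition, take $m=\lfloor(D-10)/4\rfloor\ge3$. Then $2^m\ge2^{D/4-4}\ge16K$, so Theorem 8 applies. ∎

The examples are consistent with (2), since they return ever closer to two minimizers, and a gradient-based stopping test would end them there. They show that (2) cannot be strengthened to $g_k\to0$ for any $t>0$, even on coercive polynomials. Indeed, in Theorem 8 the proportion of iterations with gradient norm near one is $m/(m+1)$, which can be arbitrarily close to one. The steps satisfy (4), but we do not claim that they are close to the first local minimizers along the search rays. Whether the bounds of Theorem 6 are also sharp in two variables remains open.
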